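# Instance-Optimal Confidence Bounds for Kernel Regression and the Value of a Tight Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for kernel regression start from a bound $B$ on the RKHS norm of the unknown function. We determine how narrow they can be at each individual function, and hence how much it matters that $B$ is tight. For every kernel, we prove a lower bound on the width in terms of the part of $B^2$ that the function leaves unspent. We then give one procedure that attains this width at all functions simultaneously, up to logarithmic factors and a Lebesgue constant, which is bounded for periodic Matérn kernels. The procedure replicates design points, and we prove that i.i.d. sampling cannot match it. For these kernels, a tight $B$ lets valid confidence bands adapt to unknown Sobolev smoothness up to twice that of the RKHS, and no further. For kernel bandits, we find the optimal trade-off between regret on the RKHS ball and regret on a smoother class. Attaining both minimax rates is known to be impossible in general. With a tight $B$ and Matérn smoothness $\nu\le d/2$, it is always possible.

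## 1 INTRODUCTION

A confidence bound for an unknown function $f^\star$ must allow for every feature that the data could have missed. In kernel regression, such features are limited by an assumption $\|f^\star\|_{\mathcal H}\le B$. Standard bounds allow the whole of $B$ to be spent on one unseen spike, even when the visible part of $f^\star$ has already used most of it.

Flynn and Reeb (2025) avoid some of this waste by maximising $f(x)$ over the intersection of the norm ball with a data-fit ellipsoid. Their bandit algorithms perform much better than earlier ones in experiments with $B=\|f^\star\|_{\mathcal H}$, although the proven rates are unchanged. They also report that a loose $B$ harms performance, and they propose estimating the norm and choosing the kernel as future work. This raises two questions. How tight can a confidence bound be at a given $f^\star$? Does a tight $B$ change rates, or only constants?

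In this work, we answer both questions for a learner who chooses the covariates. We identify the optimal width $W_n(f^\star,x)$ and construct a single procedure that nearly attains it at every $f^\star$ (Thm. 6.1). The main step is to certify how much of the norm has been spent. We write the squared RKHS norm as an integral of squared ridge residuals, and estimate these residuals at the parametric rate by replicating design points a random number of times.

The effect on rates is polynomial. Consider the periodic Matérn kernel with $\nu=3/2$ and $d=3$. If $B=2\|f^\star\|_{\mathcal H}$, the optimal width is $n^{-1/4}$, however smooth $f^\star$ is. If $B=\|f^\star\|_{\mathcal H}$ and $f^\star$ is smooth, it is $n^{-3/8}$ (Thm. 6.2). Similarly, when $B$ is loose, every minimax-optimal bandit algorithm has regret $T^{3/4}$ on some smooth functions. When $B$ is tight, this exponent can be brought arbitrarily close to $1/2$ (Thm. 6.3). All of these rates hold up to logarithmic factors. Our procedures never assume that $B$ is tight, and they remain valid on the whole ball.

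## 2 PROBLEM STATEMENT

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, with $k(x,x)\le1$ and RKHS $\mathcal H$. We observe
$$y_t=f^\star(x_t)+\epsilon_t,\qquad f^\star\in\mathcal B:=\{f\in\mathcal H:\|f\|_{\mathcal H}\le B\}.$$
Each $\epsilon_t$ is $\sigma$-sub-Gaussian conditionally on everything generated before it, including $x_t$. Both $B>0$ and $\sigma>0$ are known.

A *procedure* selects each $x_t$ using the past and fresh random numbers. After $n$ rounds it reports intervals $I(x)$. It is *valid* if, for every $f^\star\in\mathcal B$ and all such noise,
$$\mathbb P\big[\forall x\in\mathcal X:\ f^\star(x)\in I(x)\big]\ge1-\delta .$$
We take $\delta\le1/12$. All lower bounds use i.i.d. $\mathcal N(0,\sigma^2)$ noise, and $\mathbb P_f$ denotes the resulting law when $f^\star=f$.

One can always make $I(x)$ short by sampling only at $x$. To compare procedures pointwise, we therefore fix a probability measure $\pi$ with full support. A procedure has *mean design $\pi$ at $f$* if the average of the laws of $x_1,\dots,x_n$ under $\mathbb P_f$ is $\pi$. The covariates may be dependent and adaptive. We seek one procedure that is nearly as tight, at every $f$, as any valid procedure tailored to that $f$.

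**Notation.** Let $k(x,x')=\sum_i\xi_i\phi_i(x)\phi_i(x')$ be the Mercer expansion in $L^2(\pi)$, with $\xi_i\in(0,1]$. We write $\|\cdot\|_2$ for the $L^2(\pi)$ norm and $f=\sum_if_i\phi_i$, so that $\|f\|_{\mathcal H}^2=\sum_if_i^2/\xi_i$. For $\lambda>0$, define
$$S_\lambda(x,x'):=\sum_i\frac{\xi_i}{\xi_i+\lambda}\phi_i(x)\phi_i(x'),\qquad S_\lambda f:=\int S_\lambda(\cdot,x')f(x')\,d\pi(x'),\qquad N_\lambda(x):=S_\lambda(x,x).$$
Thus $S_\lambda f$ is the population ridge estimate of $f$.

**Matérn kernels.** The periodic Matérn kernel on $\mathcal X=\mathbb R^d/\mathbb Z^d$, with $\pi$ uniform, has Fourier coefficients $\xi_\omega=c_0(\kappa^2+|\omega|^2)^{-s}$ for $\omega\in\mathbb Z^d$. Here $s=\nu+d/2$ with $\nu,\kappa>0$, and $c_0$ is chosen so that $k(x,x)=1$. Let $\|f\|_{(r)}^2:=\sum_\omega\xi_\omega^{-r/s}|f_\omega|^2$. For $r>s$, this is the squared RKHS norm of a Matérn kernel $k^{(r)}$ with smoothness $\nu'=r-d/2$. For $\Delta\in[0,B]$, let
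$$\mathcal C(r,\Delta):=\big\{f:\ B^2-\Delta^2\le\|f\|_{\mathcal H}^2\le B^2,\ \|f\|_{(r)}\le M\big\}.$$
The parameter $\Delta$ measures how loose $B$ may be. We fix any $M\ge M_0$, where $M_0$ is a sufficiently large constant depending on $k$, $r$ and $B$.

In statements about Matérn kernels, constants may depend on $k,r,B,\sigma,M$, but not on $\Delta$. The sample size is sufficiently large, and $\widetilde{\mathcal O}$ hides logarithmic factors.

## 3 RELATED WORK

The bounds of Abbasi-Yadkori (2012), Chowdhury and Gopalan (2017) and Flynn and Reeb (2025) hold for arbitrary adaptive covariates. Lattimore (2023) and Hu and Simchi-Levi (2026) study the worst-case cost of this generality, and Vakili et al. (2021a) give narrower bounds for fixed designs. We study a different issue, namely how the best width varies with $f^\star$.

Without noise, the hypercircle inequality bounds the interpolation error by the unspent norm (Golomb and Weinberger, 1959), and this error decays faster for smooth functions (Schaback, 1999). With noise, valid bands cannot adapt to smoothness in general (Low, 1997; Genovese and Wasserman, 2008). Known remedies assume self-similarity (Giné and Nickl, 2010) or replace bands by $L^2$ balls (Robins and van der Vaart, 2006; Bull and Nickl, 2013).

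Our benchmark is a local modulus of continuity, as used by Cai et al. (2013) under shape constraints. The closest geometric result is that of Wei and Wainwright (2020), who show that testing a *known* vector in an ellipse can be easier near the boundary. Here the function is unknown and the loss is pointwise.

Bickel and Ritov (1988) found the passive rate for estimating squared Sobolev norms. Gamboa and Roustant (2025) use norm estimates in RKHS confidence regions, relying on additional structure to bound the norm from above. We need only lower bounds on the norm. Repeated sampling of random coordinates is known to detect an $L^2$ signal at parametric cost (Castro, 2014; Saad et al., 2023). Our Lemma 4.1 turns this idea into an estimator, using randomised levels in the manner of Rhee and Glynn (2015).

In bandits, minimax adaptation to smoothness is impossible for Hölder classes (Locatelli and Carpentier, 2018; Hadiji, 2019) and for Matérn classes (Liu and Singh, 2023). Locatelli and Carpentier also show that knowing $\max f^\star$ helps. The side information that we use is the number $B$, which kernel bandit algorithms already take as input.

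## 4 CONFIDENCE BOUNDS FOR KERNEL REGRESSION

### 4.1 The Unspent Norm

For $f\in\mathcal B$ and $\lambda>0$, define
$$q_\lambda(f):=\sum_i\frac{f_i^2}{\xi_i+\lambda},\qquad A_\lambda(f):=\|f\|_{\mathcal H}^2-q_\lambda(f)=\sum_i\frac{\lambda f_i^2}{\xi_i(\xi_i+\lambda)},\qquad D_\lambda(f)^2:=B^2-q_\lambda(f).$$
The quantity $q_\lambda$ is the part of the squared norm that is visible at resolution $\lambda$. We call $D_\lambda$ the *unspent norm*. By Cauchy–Schwarz, it controls the bias of ridge regression:
$$|f(x)-S_\lambda f(x)|\le\sqrt{\lambda N_\lambda(x)A_\lambda(f)}\le\sqrt{\lambda N_\lambda(x)}\,D_\lambda(f).\tag{1}$$

The map $\lambda\mapsto\lambda D_\lambda(f)^2$ increases continuously and strictly from $0$ to $\infty$. Let $\lambda_n(f)$ be the point at which it equals $\sigma^2/n$. Our benchmark is
$$W_n(f,x):=\sigma\sqrt{N_{\lambda_n(f)}(x)/n}.\tag{2}$$
We assume that $n\ge2\sigma^2/B^2$. Since $D_\lambda^2\le B^2$ and $D_1^2\ge B^2/2$, this gives $\sigma^2/(nB^2)\le\lambda_n(f)\le1$.

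The range of $g(x)$ over $\{g\in\mathcal B:n\|g-f\|_2^2\le\sigma^2\}$ has length between $W_n/2$ and $2\sqrt2\,W_n$ (App. B.2). So $W_n$ is the width of an oracle version of the conic program of Flynn and Reeb (2025), centred at the true function and with radius $\sigma$.

### 4.2 Measuring the Norm

To use (1), we need a lower confidence bound on $q_\lambda(f^\star)$. Since $\int_0^{1/\lambda}(1+t\xi)^{-2}dt=1/(\xi+\lambda)$,
$$q_\lambda(f)=\int_0^{1/\lambda}\|f-S_{1/t}f\|_2^2\,dt.$$
Let $m:=\lceil\log_2(nB^2/\sigma^2)\rceil$ and $\mathcal L:=\{1,2^{-1},\dots,2^{-m}\}$. Let $J_0:=(0,1]$, and let $J_j:=(2^{j-1},2^j]$ for $1\le j\le m$.

An *anchor* for block $j$ is an independent pair $(u,z)$, with $1/u$ uniform on $J_j$ and $z\sim\pi$. Write $g(u,z):=f^\star(z)-S_uf^\star(z)$, and let $e_j:=(\mathbb E\,g^2)^{1/2}$ for such an anchor. Then
$$q_{2^{-i}}(f^\star)=\sum_{j\le i}|J_j|\,e_j^2.\tag{3}$$

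Let $\Lambda\ge1$ be a bound on the Lebesgue constant of ridge regression:
$$\int|S_u(z,x')|\,d\pi(x')\le\Lambda\qquad\text{for all }z\in\mathcal X\text{ and }u\ge2^{-m}.$$
For periodic Matérn kernels, $\Lambda$ is a constant independent of $n$ (Lemma C.1).

A *probe* at $(u,z)$ consists of two queries. First, query $z$ and observe $y$. Next, draw $x'$ from the sub-probability measure $\Lambda^{-1}|S_u(z,\cdot)|\,d\pi$ and set $\varsigma=\operatorname{sign}S_u(z,x')$. With the remaining probability, set $x'=z$ and $\varsigma=0$. Query $x'$, observe $y'$, and return $y-\Lambda\varsigma y'$.

A probe has conditional mean $g(u,z)$. By Hoeffding's lemma, its error is conditionally sub-Gaussian with variance proxy $\sigma^2+\Lambda^2B^2+\Lambda^2\sigma^2\le v^2$, where $v:=\Lambda(B+2\sigma)$. Also, $|g|\le\|f^\star-S_uf^\star\|_{\mathcal H}\le v$. Because $S_u$ is symmetric, $x'$ has law $\pi$.

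### 4.3 Replicated Trials

We now estimate $e_j$ without using any smoothness of $g$. Fix an integer $n_1\ge1$ and a number $\beta\ge1+3\ln n_1$. Set
$$H:=\lceil\log_2n_1\rceil,\qquad t_\ell:=v\sqrt{2\beta/2^\ell},\qquad U:=72\beta v^2.$$
A *trial* has three steps.

1. Draw a fresh anchor and start at level $\ell=0$.
2. At level $\ell$, take three successive batches of $2^\ell$ probes, with means $Y_\ell,Y'_\ell,Y''_\ell$. If $\ell<H$, move to level $\ell+1$ with probability $1/2$. Otherwise stop.
3. Let $\hat\ell$ be the first visited level with $|Y_\ell|\ge2t_\ell$. Output $Z$, equal to $2^{\hat\ell}Y'_{\hat\ell}Y''_{\hat\ell}$ clipped to $[0,U]$. If there is no such level, output $Z=0$.

A residual of size $|g|$ is detected when $2^\ell\approx\beta v^2/g^2$. This level is reached with probability proportional to $g^2$, so $Z/U$ behaves like a coin with bias $g^2/U$.

**Lemma 4.1.** *Let $\hat e_j^2$ be the average output of $n_1$ trials for block $j$. With probability at least $1-3e^{-\beta}$, the trials use at most $48\beta n_1$ probes and*
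$$|\hat e_j-e_j|\le\eta:=26\beta v/\sqrt{n_1}.$$

### 4.4 Norm Certificates

Fix a finite set $G\subseteq\mathcal X$ of test points, and let
$$\beta:=m+3\ln n+\ln\frac{4(m+1)|G|}{\delta},\qquad n_1:=\Big\lfloor\frac{n}{192(m+1)\beta}\Big\rfloor .$$
We assume that $n$ is even and $n_1\ge1$. In the first $n/2$ rounds, run $n_1$ trials for each block. For $\lambda=2^{-i}\in\mathcal L$, set
$$b_\lambda^2:=\Big(B^2-\sum_{j\le i}|J_j|(\hat e_j-\eta)_+^2\Big)_+ .$$
Unused rounds are filled with draws from $\pi$. If the trials do not finish within $n/2$ rounds, set $b_\lambda:=B$.

**Theorem 4.2.** *There is a universal constant $C$ such that, with probability at least $1-3(m+1)e^{-\beta}$, for all $\lambda\in\mathcal L$,*
$$D_\lambda(f^\star)\le b_\lambda\le D_\lambda(f^\star)+\frac{C\beta^3v}{\sqrt{n\lambda}}.$$

Both results are proved in App. A. The quantity $A_\lambda(f)$ is the squared RKHS norm of $f$ for the kernel
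$$k_\lambda(x,x'):=k(x,x')+\lambda^{-1}\int k(x,z)k(z,x')\,d\pi(z).$$
Thm. 4.2 therefore certifies a new kernel $k_\lambda$ together with a new norm bound $b_\lambda$. This pair can replace $(k,B)$ in existing confidence sequences for later data, including data with adaptive covariates.

### 4.5 Confidence Bounds

In the last $n/2$ rounds, draw $x_t\sim\pi$ independently. Form $\lceil4\beta\rceil$ consecutive groups of size $n_2:=\lfloor n/(2\lceil4\beta\rceil)\rfloor$. Let $\hat f_\lambda(x)$ be a median of the group averages of $S_\lambda(x,x_t)y_t$, and let $\eta':=\sqrt{8(B^2+\sigma^2)/n_2}$. For $x\in G$, the *certified-norm (CN) bound* is
$$I(x):=\bigcap_{\lambda\in\mathcal L}\Big[\hat f_\lambda(x)\pm\sqrt{N_\lambda(x)}\,\big(\sqrt\lambda\,b_\lambda+\eta'\big)\Big].\tag{4}$$
For $x\notin G$, take the $x'\in G$ that minimises $B\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H}$, and extend $I(x')$ by this amount on each side. For Matérn kernels, which are Hölder continuous, we take $G$ to be a grid of size $\mathrm{poly}(n)$ for which this extension is at most $1/n$.

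Like the DMM-UCB method of Flynn and Reeb (2025), Eq. (4) optimises over a grid of regularisers. Restarting on epochs of doubling length, with summable error levels, makes it anytime-valid.

## 5 KERNEL BANDITS

### 5.1 Stochastic Kernel Bandits

We consider the periodic Matérn kernel, the fixed action set $\mathcal X$ and a known horizon $T$. The expected regret is $R_T(f):=\mathbb E\sum_{t\le T}(\max f-f(x_t))$. Its minimax value over $\mathcal B$ is $T^{\theta(\nu)}$ up to logarithmic factors (Scarlett et al., 2017; Li and Scarlett, 2022), where
$$\theta(\nu):=\frac{\nu+d}{2\nu+d}=\frac12+\frac d{4s}.$$
We require regret of order at most $\zeta T$ on all of $\mathcal B$, where $T^{-\nu/(2\nu+d)}\le\zeta\le1$. Subject to this, we minimise the regret on $\mathcal C(r,\Delta)$. Write $Q:=\zeta^{-(\nu+d)/\nu}$.

### 5.2 Certified-Norm Elimination

We use a standard form of phased elimination (cf. Li and Scarlett, 2022). The active set starts as a grid $G$ of size $\mathrm{poly}(T)$ that contains a $1/T$-optimal point for every $f\in\mathcal B$. A *phase* with kernel $k'$ and accuracy $h$ has three steps.

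1. Select active points one at a time, each with Gaussian process posterior variance greater than $h^2$ given the earlier ones, until no such point remains. The variance uses kernel $k'$ and regulariser $h^2$.
2. Play each selected point $\lceil2\sigma^2\ln(2|G|T^2)/h^2\rceil$ times. Fit the ridge estimate $\hat f$ to the averaged responses, with the same kernel and regulariser.
3. Discard the active points at which $\hat f$ is more than $4h$ below its maximum over the active set.

**Algorithm 1 (Certified-Norm Elimination).**

- *Stage 1.* For $n=2\lceil\sqrt T\rceil,4\lceil\sqrt T\rceil,8\lceil\sqrt T\rceil,\dots$, compute the certificate of Sec. 4.4 with $\delta=T^{-2}$. Let $\lambda=2^{-m}$, and stop once $b_\lambda\le\bar b:=(n/Q)^{\nu/d}$.
- *Stage 2.* Run phases $h=1,\frac12,\frac14,\dots$ with $k'=\bar b^2k_\lambda$, until a phase with $h\le\zeta$ is complete.
- *Stage 3.* Continue halving $h$, now with $k'=M^2k^{(r)}$, until a phase with $h\le T^{-\nu'/(2\nu'+d)}$ is complete. Then play any active point.

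Stage 2 rules out large unseen spikes, and the certificate makes this cheap. After that, it is safe to trust the smoother kernel.

## 6 THEORETICAL ANALYSIS

### 6.1 Instance-Optimal Confidence Bounds

Our main result holds for every kernel and every $\pi$ as in Sec. 2. It is proved in App. B.

**Theorem 6.1.**

*(a) The CN bound is valid, and each of its covariates has law $\pi$. There is a universal constant $C$ such that, for every $f^\star\in\mathcal B$, with probability at least $1-\delta$,*
$$\forall x\in G:\qquad|I(x)|\le C\Lambda(1+B/\sigma)\,\beta^3\,W_n(f^\star,x).$$

*(b) For every $f\in\mathcal B$ and $x\in\mathcal X$, every valid procedure with mean design $\pi$ at $f$ satisfies*
$$\mathbb P_f\big[|I(x)|\ge W_n(f,x)/6\big]\ge1/2.$$

The procedure in (b) may be designed with knowledge of both $f$ and $x$. For fixed $B/\sigma$ and bounded $\Lambda$, this knowledge is worth only a polylogarithmic factor.

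### 6.2 Adaptation to Smoothness

For periodic Matérn kernels, $W_n(f,x)=W_n(f)$ does not depend on $x$, and we can prove lower bounds for arbitrary sampling rules. Define
$$w_n(u):=n^{-\nu/(2\nu+d)}u^{d/(4s)},\qquad a:=\min\Big\{\frac{r-s}{r},\frac12\Big\}.$$
We say that a procedure has *width at least $w$ at $f$* if $\mathbb P_f[|I(x)|\ge w]\ge1/2$ for some $x$. The next theorem is proved in App. C.

**Theorem 6.2.** *Let $r>s$ and $\Delta\in[0,B]$.*

*(a) With probability at least $1-\delta$, the CN bound satisfies $\sup_x|I(x)|=\widetilde{\mathcal O}(W_n(f^\star))$. On $\mathcal C(r,\Delta)$, we have $W_n=\mathcal O(w_n(\Delta^2+n^{-a}))$.*

*(b) Consider any valid procedure, with any adaptive sampling rule. It has width at least $c\,w_n(\Delta^2+n^{-a})$ at some $f\in\mathcal C(r,\Delta)$. Moreover, for every $f\in\mathcal B$, it has width at least $c\,W_n(f)$ at $S_{\lambda_n(f)}f$, which lies within $L^2$ distance $\sigma/\sqrt n$ of $f$.*

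*(c) If the covariates are i.i.d. uniform and $r<2s+d/4$, then the first claim in (b) holds with $a$ replaced by the strictly smaller exponent $4(r-s)/(4r+d)$.*

The CN bound does not use $r$, $M$ or $\Delta$. For $\Delta=0$ and every $r\in(s,2s]$, its width is $\widetilde{\mathcal O}(n^{-\nu'/(2\nu'+d)})$, which is the minimax rate for the smoother kernel. By (b), the gain stops at $r=2s$, and a slack $\Delta$ forces a term of order $\Delta^{d/(2\nu+d)}n^{-\nu/(2\nu+d)}$. By (c), no procedure with i.i.d. uniform covariates is instance-optimal.

The test functions of Flynn and Reeb (2025) are finite kernel expansions of norm $B$. For the periodic analogue $f=\sum_jc_jk(\cdot,z_j)$, we have $A_\lambda(f)\le(\sum_j|c_j|)^2\lambda N_\lambda$, and so $W_n(f)=\mathcal O(n^{-2\nu/(4\nu+d)})$. This is the minimax rate with $\nu$ replaced by $2\nu$.

### 6.3 Cumulative Regret Bounds

**Theorem 6.3.** *There is a constant $\zeta_0>0$ such that the following holds for all $T^{-\nu/(2\nu+d)}\le\zeta\le\zeta_0$ and $\Delta\in[0,B]$. Let*
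$$R^\star:=T^{\theta(\nu')}+\Delta^{d/\nu}Q+Q^{4\nu/(4\nu+d)}.$$

*(a) Algorithm 1, which does not use $\Delta$, has regret $\widetilde{\mathcal O}(\zeta T)$ on $\mathcal B$ and $\widetilde{\mathcal O}(R^\star)$ on $\mathcal C(r,\Delta)$.*

*(b) Every algorithm with regret at most $\zeta T$ on $\mathcal B$ has regret at least $cR^\star$ at some $f\in\mathcal C(r,\Delta)$.*

The proof is in App. D. For constant $\Delta$, the middle term gives the trade-off that Liu and Singh (2023) proved for $d=1$. For $\Delta=0$, the rates $T^{\theta(\nu)}$ on $\mathcal B$ and $T^{\theta(\nu')}$ on $\mathcal C(r,0)$ are attainable together, up to logarithmic factors, if and only if $4\nu\theta(\nu)/(4\nu+d)\le\theta(\nu')$. This is equivalent to
$$(2\nu-d)(2\nu'+d)\le(2\nu+d)(4\nu+d).$$
The condition holds for every $\nu'$ when $\nu\le d/2$, and for all $\nu'\le2\nu+2d$ in general.

## 7 CONCLUSION

We have shown that the unspent norm determines the best width of a kernel confidence bound, and that a replicated design can certify it. A tight norm bound changes the optimal rates for both confidence bands and bandits. Benchmarks that set $B$ to the true norm can therefore pose an easier problem than applications in which $B$ is known only up to a factor.

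Our results have several limitations. The gains are polynomial only when $\Delta$ is polynomially small, which our lower bounds show is unavoidable. The learner must control the covariates during certification. We have not bounded $\Lambda$ by a constant for the Euclidean Matérn kernel restricted to a cube. The bandit result concerns a fixed action set and one smoother class chosen in advance. Finally, the factor $(1+B/\sigma)\beta^3$ is not optimised, and we make no claim about performance at practical sample sizes.

## A Norm Certificate Derivations

### A.1 Useful Lemmas

**Lemma A.1.** *Let $X$ be a sum of finitely many adapted $[0,1]$-valued variables. Suppose that the sum of their conditional means lies in a deterministic interval $[\mu_-,\mu_+]\subset[0,\infty)$. Then each of the inequalities*
$$\sqrt X\le\sqrt{\mu_+}+\sqrt\beta,\qquad\sqrt X\ge\sqrt{\mu_-}-\sqrt{2\beta}$$
*fails with probability at most $e^{-\beta}$.*

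*Proof.* For $V\in[0,1]$, convexity gives $\mathbb Ee^{tV}\le\exp((e^t-1)\mathbb EV)$. Applying this conditionally yields $\mathbb Ee^{tX}\le\exp((e^t-1)\mu_\pm)$ for $\pm t\ge0$. The Poisson Chernoff bounds then give $X\le\mu_++\sqrt{2\mu_+\beta}+\beta/3$ and $X\ge\mu_--\sqrt{2\mu_-\beta}$, each with probability at least $1-e^{-\beta}$. These imply the claims. ∎

### A.2 Proof of Lemma 4.1

Consider one trial, and condition on its anchor and on everything before it. Let $\bar\ell$ be the last level visited, so that $\mathbb P[\bar\ell\ge\ell]=2^{-\ell}$ for $\ell\le H$. Let $Z^\circ$ be the output before clipping.

**Mean before clipping.** Each batch mean has conditional expectation $g$. Therefore $\mathbb EZ^\circ=pg^2$, where $p:=\sum_\ell2^\ell\,\mathbb P[\hat\ell=\ell]$. Let
$$p_\ell:=2^\ell\,\mathbb P[\bar\ell\ge\ell,\ \text{no detection before level }\ell].$$
Then $p_0=1$. Since each coin is fresh, $p_{\ell+1}=p_\ell-2^\ell\,\mathbb P[\hat\ell=\ell]$ for $\ell<H$. Summing gives
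$$1-p=2^H\,\mathbb P[\bar\ell=H,\ \text{no detection}]\in[0,1].$$
A batch mean at level $\ell$ is further than $t_\ell$ from $g$ with conditional probability at most $2e^{-\beta}$. Hence $1-p\le2e^{-\beta}$ whenever $|g|\ge3t_H$. In all cases,
$$|\mathbb EZ^\circ-g^2|\le9t_H^2+2v^2e^{-\beta}\le19\beta v^2/n_1.$$

**Clipping.** Let $E$ be the event that every batch mean at every visited level $\ell$ is within $t_\ell$ of $g$. Then $\mathbb P[E^c]\le\sum_\ell2^{-\ell}\cdot6e^{-\beta}\le12e^{-\beta}$.

Suppose that $E$ holds and $\hat\ell=\ell$. Then $|g|\ge t_\ell$, so $Y'_\ell Y''_\ell\ge0$. If $\ell=0$, we have $|g|\le v\le t_0$. If $\ell\ge1$, there was no detection at level $\ell-1$, so $|g|\le3t_{\ell-1}\le5t_\ell$. Thus $0\le Z^\circ\le36\cdot2^\ell t_\ell^2=U$, and $Z=Z^\circ$ on $E$.

Each batch mean has conditional second moment at most $2v^2$, so
$$\mathbb E(Z^\circ)^2\le4v^4\sum_\ell4^\ell\,\mathbb P[\hat\ell=\ell]\le4v^42^H\le8v^4n_1.$$
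Since $|Z-Z^\circ|\le|Z^\circ|\mathbf 1_{E^c}$, Cauchy–Schwarz gives $\mathbb E|Z-Z^\circ|\le v^2\sqrt{96n_1e^{-\beta}}\le6v^2/n_1$.

**Concentration.** Averaging over the anchor shows that each output has conditional mean within $U/n_1$ of $e_j^2$. Apply Lemma A.1 to $X=n_1\hat e_j^2/U$, with $\mu_\pm=(n_1e_j^2/U\pm1)_+$. With probability at least $1-2e^{-\beta}$,
$$|\hat e_j-e_j|\le(1+\sqrt{2\beta})\sqrt{U/n_1}\le26\beta v/\sqrt{n_1}.$$

**Cost.** A trial uses at most $6\cdot2^{\bar\ell}$ probes. The $n_1$ variables $2^{\bar\ell}/(2n_1)$ lie in $[0,1]$, and their means sum to at most $(H+1)/2\le\beta$. By Lemma A.1, their sum is at most $4\beta$ with probability at least $1-e^{-\beta}$. The number of probes is then at most $48\beta n_1$. ∎

### A.3 Proof of Theorem 4.2

Apply Lemma 4.1 to all $m+1$ blocks, letting the trials run to completion for the purpose of the analysis. On the resulting event they use at most $96(m+1)\beta n_1\le n/2$ queries, so they finish in time. On the same event,
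$$0\le e_j^2-(\hat e_j-\eta)_+^2\le e_j^2-(e_j-2\eta)_+^2\le4\eta e_j.$$
By (3), for $\lambda=2^{-i}$,
$$D_\lambda^2\le b_\lambda^2\le D_\lambda^2+4\eta\sum_{j\le i}|J_j|e_j.$$

For $t\le1/\lambda$, we have
$$t^2\|f^\star-S_{1/t}f^\star\|_2^2=\sum_l\frac{(f_l^\star)^2}{(\xi_l+1/t)^2}\le\frac{A_\lambda}{\lambda}\le\frac{D_\lambda^2}{\lambda}.$$
For $1\le j\le i$, every $t\in J_j$ is at least $|J_j|$, so $|J_j|e_j\le D_\lambda/\sqrt\lambda$. For $j=0$, the inequality $\xi_l(\xi_l+\lambda)\le2$ gives $e_0^2\le\|f^\star\|_2^2\le2D_\lambda^2/\lambda$. Therefore
$$b_\lambda^2\le D_\lambda^2+4(m+2)\eta D_\lambda/\sqrt\lambda\le\big(D_\lambda+2(m+2)\eta/\sqrt\lambda\big)^2.$$
Finally, $m+2\le\beta$ and $n_1\ge n/(384\beta^2)$, so $2(m+2)\eta\le C\beta^3v/\sqrt n$. ∎

## B Confidence Bound Tightness

### B.1 Proof of Theorem 6.1(a)

The role of each round is determined by the coins that choose the levels, and these are independent of the anchors and probes. Both queries of a probe have law $\pi$. Hence every $x_t$ has law $\pi$.

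In the second half, $S_\lambda(x,x_t)y_t$ has conditional mean $S_\lambda f^\star(x)$. Its conditional second moment is at most
$$(B^2+\sigma^2)\|S_\lambda(x,\cdot)\|_2^2\le(B^2+\sigma^2)N_\lambda(x).$$
By Chebyshev's inequality, each group average errs by more than $\eta'\sqrt{N_\lambda(x)}$ with conditional probability at most $1/8$. By the Azuma–Hoeffding inequality, the median does so with probability at most $\exp(-2\cdot4\beta\cdot(3/8)^2)\le e^{-\beta}$.

A union bound over $\mathcal L\times G$, together with Thm. 4.2, gives a total failure probability of at most $4(m+1)|G|e^{-\beta}\le\delta$. Outside the failure event, (1) and $b_\lambda\ge D_\lambda$ give coverage on $G$. The reproducing property extends coverage to $\mathcal X$.

For the width, choose $\lambda\in\mathcal L$ with $\lambda_n/2<\lambda\le\lambda_n$, where $\lambda_n=\lambda_n(f^\star)$. Then $N_\lambda\le2N_{\lambda_n}$ and $\sqrt\lambda D_\lambda\le\sigma/\sqrt n$. By Thm. 4.2,
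$$|I(x)|\le2\sqrt{2N_{\lambda_n}(x)}\Big(\frac{\sigma+C\beta^3v}{\sqrt n}+\eta'\Big)\le C'\Lambda(1+B/\sigma)\beta^3W_n(f^\star,x).\qquad∎$$

### B.2 Proof of Theorem 6.1(b)

For any sampling rule, the chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_f,\mathbb P_g)^2\le\frac1{4\sigma^2}\,\mathbb E_f\sum_t\big(f(x_t)-g(x_t)\big)^2.\tag{5}$$

Let $\lambda=\lambda_n(f)$ and $\sigma_n=\sigma/\sqrt n$. We may assume that $N_\lambda(x)>0$. The function $g_0:=S_\lambda f$ is close to $f$ and has norm to spare:
$$\|g_0-f\|_2^2\le\lambda A_\lambda(f)\le\sigma_n^2,\qquad\|g_0\|_{\mathcal H}^2\le q_\lambda(f)=B^2-\sigma_n^2/\lambda.\tag{6}$$
Let $w:=S_\lambda(x,\cdot)/\sqrt{N_\lambda(x)}$. The Mercer expansion gives $w(x)=\sqrt{N_\lambda(x)}$ and $\|w\|_2^2+\lambda\|w\|_{\mathcal H}^2=1$. It also gives
$$|\langle g_0,w\rangle_{\mathcal H}|=\lambda^{-1}|\langle f-g_0,w\rangle_2|\le\sigma_n/\lambda.$$
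Hence $g_\pm:=g_0\pm\sigma_nw/3$ satisfy
$$\|g_\pm\|_{\mathcal H}^2\le B^2-\frac{\sigma_n^2}\lambda\Big(1-\frac23-\frac19\Big)\le B^2,\qquad\|g_\pm-f\|_2\le\frac43\sigma_n.$$

The functions $f_\pm:=(3f+g_\pm)/4$ lie in $\mathcal B$. They satisfy $\|f_\pm-f\|_2\le\sigma_n/3$ and $f_+(x)-f_-(x)=W_n(f,x)/6$. Since the mean design at $f$ is $\pi$, (5) gives $\mathrm{TV}(\mathbb P_f,\mathbb P_{f_\pm})\le1/6$. By validity, $I(x)$ contains both $f_+(x)$ and $f_-(x)$ with $\mathbb P_f$-probability at least $1-2(\delta+1/6)\ge1/2$. ∎

We also verify the claim about the oracle program in Sec. 4.1. The functions $(f+3g_\pm)/4$ are feasible and differ by $W_n/2$ at $x$. Conversely, for any feasible $g$, completing the square gives
$$\|g-g_0\|_2^2+\lambda\|g-g_0\|_{\mathcal H}^2=\|g-f\|_2^2+\lambda\|g\|_{\mathcal H}^2-\lambda q_\lambda(f)\le2\sigma_n^2.$$
By Cauchy–Schwarz, $|g(x)-g_0(x)|\le\sqrt2\,W_n$.

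## C Matérn Kernels

### C.1 Useful Lemmas

**Lemma C.1.** *For the periodic Matérn kernel, $\sup_{u>0}\sup_z\|S_u(z,\cdot)\|_{L^1}<\infty$. Also, $N_\lambda\asymp\lambda^{-d/(2s)}$ for $\lambda\in(0,1]$.*

*Proof.* The second claim follows by comparing $\sum_\omega\xi_\omega/(\xi_\omega+\lambda)$ with an integral.

For the first claim, let $\varrho=(u/c_0)^{1/(2s)}$. The Fourier multiplier of $S_u$ is $F(\varrho\omega)$, where
$$F(\omega)=(1+R^{2s})^{-1},\qquad R=(\varrho^2\kappa^2+|\omega|^2)^{1/2}.$$
By homogeneity, $|\partial^\gamma_\omega R^{2s}|\le CR^{2s-|\gamma|}$. For $1\le|\gamma|\le d$, the chain rule gives
$$|\partial^\gamma F|\le CR^{-|\gamma|}\min(R^{2s},R^{-2s}).$$
Since $d<2s$, all derivatives of $F$ of order at most $d$ are bounded by $C\min(1,|\omega|^{-2s})$, uniformly in $\varrho$. By Plancherel's theorem, $(1+|x|)^d\check F(x)$ is bounded in $L^2(\mathbb R^d)$. By Cauchy–Schwarz, $\check F$ is bounded in $L^1(\mathbb R^d)$. The convolution kernel of $S_u$ is the periodisation of $\varrho^{-d}\check F(\cdot/\varrho)$, whose $L^1$ norm is no larger. ∎

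Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\max\psi=\|\psi\|_\infty=1$. For an integer $K$, divide $\mathcal X$ into $K^d$ cubes of side $1/K$. Let $\psi_j$ be the translate of $\psi(K\cdot)$ supported in cube $j$. For each $p\ge0$,
$$\|\psi_j\|_{(p)}^2\asymp K^{2p-d}.\tag{7}$$
For integer $p$, this follows by differentiation. For other $p$, both bounds follow from the log-convexity of the norm in $p$. These norms do not depend on $j$, and $\psi_j$ is orthogonal to constants in each of them.

**Lemma C.2.** *Suppose that $\|g\|_{\mathcal H}^2\le B^2-D^2$ and $nD^2\ge\sigma^2$. For every valid procedure, there is a point $x$ with*
$$\mathbb P_g\big[|I(x)|\ge c\,w_n(D^2)\big]\ge3/4.$$

*Proof.* Let $K=\lceil(nD^2/\sigma^2)^{1/(2s)}\rceil$ and $\alpha=c'\sigma\sqrt{K^d/n}$. Choose $c'\le1/6$ small enough that (7) gives $\|\alpha\psi_j\|_{\mathcal H}\le D$. Some cube $j$ receives at most $n/K^d$ queries in expectation under $\mathbb P_g$.

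Choose the sign in $g'=g\pm\alpha\psi_j$ so that $\langle g,g'-g\rangle_{\mathcal H}\le0$. Then $g'\in\mathcal B$, and (5) gives $\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\le1/12$. At a point where $\psi_j(x)=1$, the interval $I(x)$ contains both $g(x)$ and $g'(x)$ with $\mathbb P_g$-probability at least $1-2\delta-1/12\ge3/4$. Finally, $\alpha\gtrsim w_n(D^2)$. ∎

Below, $g_D$ denotes the positive constant function with $\|g_D\|_{\mathcal H}^2=B^2-D^2$. Since $\mathcal C(r,\Delta)$ grows with $\Delta$, it suffices to prove all lower bounds for $\Delta\le B/2$.

### C.2 Proof of Theorem 6.2

**(a)** The first claim follows from Thm. 6.1 and Lemma C.1. The extension off the grid is negligible because $W_n\gtrsim n^{-1/2}$.

For the second claim, let $p=\min\{(r-s)/s,1\}$, so that $1/(1+p)=1-a$. Since $\lambda/(\xi+\lambda)\le(\lambda/\xi)^p$, every $f\in\mathcal C(r,\Delta)$ satisfies
$$D_\lambda(f)^2\le\Delta^2+M^2\lambda^p.\tag{8}$$
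The definition of $\lambda_n$ now gives $1/\lambda_n\lesssim n(\Delta^2+n^{-a})$. Substituting this into $W_n\asymp n^{-1/2}\lambda_n^{-d/(4s)}$ proves the claim.

**(b)** The second claim follows from (6) and Lemma C.2, with $D^2=\sigma^2/(n\lambda_n(f))$.

For the first claim, by Lemma C.2, it suffices to find $D^2\gtrsim\Delta^2+n^{-a}$ and $f\in\mathcal C(r,\Delta)$ with $\mathrm{TV}(\mathbb P_{g_D},\mathbb P_f)\le1/4$. There are three cases.

- If $\Delta^2\ge n^{-a}$, take $D=\Delta$ and $f=g_D$.
- If $\Delta^2<n^{-a}$ and $r\ge2s$, take $D^2=c'/\sqrt n$, and let $f$ be the positive constant function of norm $B$. Then $\|f-g_D\|_\infty\le D^2/B$, and (5) gives the required bound for small $c'$.
- If $\Delta^2<n^{-a}$ and $r<2s$, take $K=\lceil n^{1/(2r)}\rceil$, $\alpha=c'\sqrt{K^d/n}$ and $D=\|\alpha\psi_j\|_{\mathcal H}$. By (7), $D^2\asymp n^{-a}$ and $\|\alpha\psi_j\|_{(r)}\lesssim c'$. Let $f=g_D+\alpha\psi_j$, where $j$ is the cube with the fewest expected queries under $\mathbb P_{g_D}$. For small $c'$, we have $f\in\mathcal C(r,0)$, and (5) gives the required bound.

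**(c)** The case in which $\Delta^2$ dominates was treated above. For the other case, we use the second-moment method (Ingster and Suslina, 2003). Let $R=n^{2/(4r+d)}$. Let $\varphi_1,\dots,\varphi_L$ be the real Fourier basis functions with $R\le|\omega|\le2R$. Then $L\asymp R^d=o(n^{2/3})$, because $r>d/2$. For $\vartheta\in\{\pm1\}^L$, define
$$u_\vartheta:=\alpha\sum_i\vartheta_i\varphi_i,\qquad\alpha^2:=\frac{c'\sigma^2}{n\sqrt L}.$$
The norm $D:=\|u_\vartheta\|_{\mathcal H}$ does not depend on $\vartheta$, and $D^2\asymp n^{-4(r-s)/(4r+d)}$. Also, $\|u_\vartheta\|_{(r)}^2\lesssim c'$. Hence $g_D+u_\vartheta\in\mathcal C(r,0)$ for small $c'$.

We have $\|u_\vartheta\|_\infty\le\sqrt2\,\alpha L\to0$. For uniform signs, $\mathbb E\|u_\vartheta\|_4^4\le12L^2\alpha^4$. So the set $\Theta$ of signs with $\|u_\vartheta\|_4^4\le1200L^2\alpha^4$ has probability at least $0.99$.

Let $\bar{\mathbb P}$ be the average of $\mathbb P_{g_D+u_\vartheta}$ over $\Theta$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
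$$\begin{aligned}1+\chi^2(\bar{\mathbb P},\mathbb P_{g_D})&=\mathbb E_{\vartheta,\vartheta'\in\Theta}\Big(\int e^{u_\vartheta u_{\vartheta'}/\sigma^2}d\pi\Big)^n\\&\le0.99^{-2}\,e^{1200c'^2L/n}\;\mathbb E_{\vartheta,\vartheta'\in\{\pm1\}^L}\exp\Big(\frac{c'}{\sqrt L}\sum_i\vartheta_i\vartheta_i'\Big)\\&\le0.99^{-2}\exp\big(1200c'^2L/n+c'^2/2\big).\end{aligned}$$
For small $c'$ this is at most $5/4$, so $\mathrm{TV}(\bar{\mathbb P},\mathbb P_{g_D})\le1/4$. The event in Lemma C.2 therefore has probability at least $1/2$ under $\bar{\mathbb P}$, and hence under $\mathbb P_{g_D+u_\vartheta}$ for some $\vartheta$. ∎

## D Regret Analysis

### D.1 Useful Lemmas

The next lemma combines the elliptical potential count of Flynn and Reeb (2025) with the determinant splitting of Vakili et al. (2021b).

**Lemma D.1.** *Consider a phase with accuracy $h$ and a stationary kernel $k'$ with Fourier coefficients $\xi'_\omega$.*

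*(i) If $\Omega=-\Omega$ is a non-empty finite set with $\sum_{\omega\notin\Omega}\xi'_\omega\le h^2/4$, then at most $C|\Omega|\ln(2+k'(0,0)/h^2)$ points are selected.*

*(ii) Suppose that $f^\star$ has norm at most $1$ in the RKHS of $k'$. With probability at least $1-T^{-2}$, the best active point survives, and every survivor has value within $8h$ of it.*

*Proof.* (i) Let $\mathbf K$ be the kernel matrix of the first $\tau$ selected points. Each selection multiplies $\det(\mathbf I+\mathbf K/h^2)$ by more than $2$. The matrix $\mathbf K$ is a sum of two positive semi-definite matrices, one of rank at most $|\Omega|$ and one of trace at most $\tau h^2/4$. Hence
$$\tau\ln2\le|\Omega|\ln\Big(1+\frac{\tau k'(0,0)}{|\Omega|h^2}\Big)+\frac\tau4.$$
Solving for $\tau/|\Omega|$ gives the claim.

(ii) Let $\mathbf w$ be the ridge weights at an active point $x$, and let $z_i$ be the selected points. The posterior variance at $x$ equals
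$$\Big\|k'(\cdot,x)-\sum_iw_ik'(\cdot,z_i)\Big\|_{k'}^2+h^2|\mathbf w|^2,$$
and it is at most $h^2$. So the bias of $\hat f(x)$ is at most $h$, and $|\mathbf w|\le1$. The weights are fixed before any point is played. The noise in $\hat f(x)$ therefore exceeds $h$ in absolute value with probability at most $1/(|G|T^2)$. By a union bound, $|\hat f-f^\star|\le2h$ on the active set, which implies the claim. ∎

### D.2 Proof of Theorem 6.3(a)

There are $\mathcal O(\ln T)$ certificates and phases. Their failure events, and the discretisation, contribute $\mathcal O(1)$ to the expected regret. We work outside these events. Let $n$ be the last value used in Stage 1. That stage costs $\mathcal O(n)$.

**Stage 2.** Since $A_\lambda(f^\star)\le b_\lambda^2\le\bar b^2$, Lemma D.1(ii) applies. The Fourier coefficients of $\bar b^2k_\lambda$ are $\bar b^2\xi_\omega(1+\xi_\omega/\lambda)$, which is at most $2\bar b^2\xi_\omega$ once $\xi_\omega\le\lambda$. In Lemma D.1(i), we can therefore take a ball $\Omega$ with
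$$|\Omega|\lesssim\lambda^{-d/(2s)}+(\bar b/h)^{d/\nu}\lesssim n^{d/(2\nu+d)}+n\zeta\lesssim n\zeta.$$
Here we used $\lambda\gtrsim1/n$, $h\ge\zeta/2$ and $\zeta\ge T^{-\nu/(2\nu+d)}\ge n^{-2\nu/(2\nu+d)}$. A phase thus lasts $\widetilde{\mathcal O}(n\zeta/h^2)$ rounds, each with regret $\mathcal O(h)$. Stage 2 costs $\widetilde{\mathcal O}(n)$ in total, and it leaves only $\mathcal O(\zeta)$-optimal points.

**Regret on $\mathcal B$.** Since $b_\lambda\le B$, we have $n=\mathcal O(\sqrt T+Q)=\mathcal O(\zeta T)$. Stage 3 plays only survivors of Stage 2. The total regret is therefore $\widetilde{\mathcal O}(\zeta T)$.

**Regret on $\mathcal C(r,\Delta)$.** Lemma D.1 now also applies in Stage 3, with $|\Omega|\lesssim h^{-d/\nu'}$. A phase costs $\widetilde{\mathcal O}(h^{-1-d/\nu'})$. Stage 3, including the final rounds, therefore costs $\widetilde{\mathcal O}(T^{\theta(\nu')})$.

It remains to bound $n$. By construction, $b_{2^{-m}}\le b_{\lambda'}$ for all $\lambda'\in\mathcal L$. Taking $\lambda'\asymp n^{-(1-a)}$ in Thm. 4.2 and (8) gives $b_{2^{-m}}^2\le2\Delta^2+\widetilde{\mathcal O}(n^{-a})$. The stopping rule is therefore met with
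$$n=\widetilde{\mathcal O}\big(\sqrt T+\Delta^{d/\nu}Q+Q^{2\nu/(2\nu+ad)}\big).$$
If $r\ge2s$, the last term is $Q^{4\nu/(4\nu+d)}$. If $r<2s$, it is at most $T^{\theta(\nu')}$, because $Q\le T^{\theta(\nu)}$ and
$$\frac{2\nu\,\theta(\nu)}{2\nu+ad}=\theta(\nu)-\frac{ad\,\theta(\nu)}{2\nu+ad}\le\theta(\nu)-\frac{ad}{4s}=\theta(\nu').\qquad∎$$

### D.3 Proof of Theorem 6.3(b)

Let $T_j$ be the number of plays in cube $j$.

**The first term.** Take $K=\lceil T^{1/(2r)}\rceil$, $\alpha=c'\sqrt{K^d/T}$ and $D=\|\alpha\psi_j\|_{\mathcal H}$. Choose $j$ with $\mathbb E_{g_D}T_j\le T/K^d$, and let $f=g_D+\alpha\psi_j$. As in App. C.2, for small $c'$ we have $f\in\mathcal C(r,0)$ and $\mathrm{TV}(\mathbb P_{g_D},\mathbb P_f)\le1/4$. By Markov's inequality, $\mathbb P_{g_D}[T_j>T/2]\le1/4$, so $\mathbb P_f[T_j\le T/2]\ge1/2$. Hence $R_T(f)\ge\alpha T/4\gtrsim T^{\theta(\nu')}$.

**The other two terms.** We construct an alternative that frees some norm in a region that is costly to explore, and spends it on a spike elsewhere.

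Let $P$ be the half of $\mathcal X$ on which the first coordinate lies in $[0,1/2]$. Fix smooth functions $\chi_1,\chi_2:\mathcal X\to[0,1]$, each with maximum $1$, whose supports are disjoint from each other and from $P$. Let
$$f:=-\gamma\chi_1+8\zeta\chi_2,$$
where $\gamma>0$ is chosen so that $\|f\|_{\mathcal H}^2=B^2-\Delta^2$. For small $\zeta_0$, we have $\gamma\asymp1$ and $f\in\mathcal C(r,\Delta)$. Suppose, for a contradiction, that
$$R_T(f)\le\bar R:=c\big(\Delta^{d/\nu}Q+Q^{4\nu/(4\nu+d)}\big).$$

Set $K:=2\lceil(C_1\bar R\zeta)^{1/d}\rceil$ and $\upsilon:=c_2/\sqrt{\bar R}$. We will fix $C_1$ and $c_2$ first, then $c$, and finally $\zeta_0$. For fixed $c$, we have $\bar R\to\infty$ as $\zeta\to0$, uniformly in $\Delta$.

Under $f$, each play in $P$ costs $8\zeta$, and $P$ contains $K^d/2$ cubes. So some cube $j\subset P$ has $\mathbb E_fT_j\le1/(4C_1\zeta^2)$. Also, $\mathbb E_f\sum_t\chi_1(x_t)^2\le\bar R/\gamma$. Define
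$$g:=f+\upsilon\chi_1+16\zeta\psi_j.$$
By (5),
$$\mathrm{TV}(\mathbb P_f,\mathbb P_g)^2\le\frac{64/C_1+c_2^2/\gamma}{4\sigma^2}.$$
We fix $C_1\ge2$ and $c_2$ so that this is at most $1/16$. Since $\zeta^2T\ge1$, Markov's inequality gives $\mathbb P_f[T_j>T/2]\le1/4$, and so $\mathbb P_g[T_j\le T/2]\ge1/2$. For small $\zeta_0$ we have $\upsilon\le\gamma$, so $g\le8\zeta$ outside cube $j$, while $\max g=16\zeta$. Hence $R_T(g)\ge2\zeta T$.

It remains to show that $g\in\mathcal B$. Since $\langle f,\chi_1\rangle_{\mathcal H}=-\gamma\|\chi_1\|_{\mathcal H}^2+\mathcal O(\zeta)$, for small $\zeta_0$ we have
$$\|f+\upsilon\chi_1\|_{\mathcal H}^2\le B^2-\Delta^2-c_3/\sqrt{\bar R},$$
where $c_3>0$ does not depend on $c$.

For a fixed smooth $\chi$, the Fourier series with coefficients $\chi_\omega/\xi_\omega$ converges absolutely, so $|\langle\chi,\psi_j\rangle_{\mathcal H}|\le C\|\psi_j\|_{L^1}$. The cross term between $f+\upsilon\chi_1$ and the spike is therefore $\mathcal O(\zeta K^{-d})=\mathcal O(1/\bar R)$.

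By (7), the squared norm of the spike is $\mathcal O(\zeta^2K^{2\nu})$. This is $\mathcal O(1/\bar R^2)$ if $\bar R\zeta\le1$, and $\mathcal O((\bar R/Q)^{2\nu/d})$ otherwise. Altogether,
$$\|g\|_{\mathcal H}^2\le B^2-\Delta^2-\frac{c_3}{\sqrt{\bar R}}+\frac{C}{\bar R}+C\Big(\frac{\bar R}Q\Big)^{2\nu/d},$$
where $C$ does not depend on $c$.

If the first term of $\bar R$ is the larger one, then $(\bar R/Q)^{2\nu/d}\le(2c)^{2\nu/d}\Delta^2$. Otherwise, $(\bar R/Q)^{2\nu/d}\le(2c)^{(4\nu+d)/(2d)}/\sqrt{\bar R}$. Choosing $c$ small, and then $\zeta_0$ small, gives $\|g\|_{\mathcal H}\le B$. This contradicts the assumed bound $R_T(g)\le\zeta T$. ∎
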